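# Tight Sample Bounds for the Sample Average Approximation Method in 2-stage Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We determine, up to constant factors, how many samples the *Sample Average Approximation* (SAA) method needs for the 2-stage stochastic linear programs of Shmoys and Swamy [16]. In these problems a planner first buys a vector $x$ of $m$ resources, chosen from a polytope $\mathcal P$, at prices $w^{\mathrm I}$. A random scenario $A$ then reveals the requirements, and the planner completes the solution at a *recourse cost* $f_A(x)$. The resources are still available in the second stage, but their prices may have risen by a factor of up to $\lambda$. The aim is to minimize
$$h(x)=w^{\mathrm I}\cdot x+\mathrm E[f_A(x)].$$
We write $OPT$ for the minimum, and call $x\in\mathcal P$ *$(1+\gamma)$-optimal* if $h(x)\le(1+\gamma)OPT$.

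The model requires only that the *expected* recourse cost be nonnegative. In the usual applications each $f_A$ is itself nonnegative. Often $\mathcal P$ is also a box, as in fractional stochastic set cover and uncapacitated facility location. We show that these three situations have three different sample complexities.

## 2 The Sample Average Approximation method

The SAA method draws $N$ independent scenarios and minimizes $\hat h(x)=w^{\mathrm I}\cdot x+\hat{\mathrm E}[f_A(x)]$ over $\mathcal P$, where $\hat{\mathrm E}$ is the average over the sample. Swamy and Shmoys [18] proved that with
$$N=O\Big(\frac{m\lambda^2}{\gamma^2}\,\log^2\frac{2KR}{\epsilon}\,\ln\frac{KRm}{\epsilon V\delta}\Big)$$
samples, with probability $1-\delta$, every minimizer of $\hat h$ costs at most $(1+\gamma)OPT+8\epsilon$. Here $K$ is a Lipschitz constant, and $R$ and $V$ are outer and inner radii of $\mathcal P$.

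We prove that the following sample sizes are necessary and sufficient, up to absolute constants, for every minimizer of $\hat h$ to be $(1+\gamma)$-optimal with probability $1-\delta$.

| Instances | Sample size |
|---|---|
| all | $\dfrac{\lambda m}{\gamma}+\dfrac{\lambda^2}{\gamma^2}\ln\dfrac m\delta$ |
| every $f_A\ge0$ on $\mathcal P$ | $\dfrac{\lambda m}{\gamma}+\dfrac{\lambda^2}{\gamma^2}\ln\Big(1+\dfrac{\sqrt m}{\lambda}\Big)+\dfrac{\lambda}{\gamma^2}\ln\dfrac1\delta$ |
| $\mathcal P$ is a box | $\dfrac{\lambda m}{\gamma}+\dfrac{\lambda}{\gamma^2}\ln\dfrac m\delta$ |

There is no additive error and no dependence on $K$, $R$ or $V$. The upper bounds are in Theorem 3.10, which also interpolates between the first two rows. The lower bounds are in Theorem 4.5. They hold for $\lambda\ge2$, for $m$ above an absolute constant, and for $\gamma,\delta$ below absolute constants. The terms with $1/\gamma^2$ are necessary for every algorithm. The term $\lambda m/\gamma$ is necessary for SAA however it breaks ties.

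Our main contribution is the second row. It implies that for nonnegative recourse costs,
$$O\Big(\frac{\lambda m}{\gamma}+\frac{\lambda(\sqrt m+\ln(1/\delta))}{\gamma^2}\Big)$$
samples suffice. This bound is linear in $\lambda$, and its $\sqrt m$ is optimal whenever $m\le\lambda^2$.

Several other analyses of SAA apply to these problems. Kleywegt, Shapiro and Homem-de-Mello [12] gave variance-dependent bounds, and Nemirovski and Shapiro [15] gave another polynomial bound for the present class. Charikar, Chekuri and Pál [9] showed that $O(\lambda^2\gamma^{-4}\ln|X|\ln(1/\delta))$ samples suffice for nonnegative costs and a finite set $X$ of first-stage decisions. Shmoys and Swamy [16] showed that some dependence on $\lambda$ is unavoidable.

The strongest earlier bounds that we know come from learning theory. Carmon, Livni and Yehudayoff [8] proved a bound of the form $\tilde O(m/\epsilon+1/\epsilon^2)$ for additive error $\epsilon$ in Lipschitz convex problems. Applied in a weighted $\ell_1$-ball of radius $O(OPT)$, their argument gives
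$$O\big(\lambda m\gamma^{-1}\ln(2\lambda/\gamma)+\lambda^2\gamma^{-2}\ln(m/\delta)\big)$$
here. For nonnegative costs, classical relative-deviation bounds (see [17, Table 1]) give $\tilde O(\lambda m/\gamma^2)$. Our first row gains only a logarithm over [8], but the other two rows beat the better of these bounds by polynomial factors. For example, let $m=\lambda=1/\gamma$ and ignore logarithms. The bound of [18] is $\lambda^5$, and both bounds above are $\lambda^4$. The correct answers are $\lambda^{3.5}$ for nonnegative recourse and $\lambda^3$ for boxes.

Like [18], our proof works with subgradients. Following [8], we take them only at one optimal point, and split the cost into a linear part and a nonnegative remainder. The new observation is that nonnegative recourse forces the linear part to have a small *first absolute moment* at every near-optimal point. This leads to a geometric question: how large is the Gaussian width of the convex hull of $m$ bounded vectors, intersected with an $\ell_1$-ball? Lemma 3.7 answers it using Maurey's sampling argument and Lewis's change of density [13], two tools that also appear in [6]. Bellec [1] treated the intersection with a Euclidean ball. Using his result alone, through a variance bound, would give $m$ in place of our $\sqrt m$.

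## 3 Analysis of the SAA method

The problem considered in [16, 18] is
$$\min_{x\in\mathcal P}\quad h(x)=w^{\mathrm I}\cdot x+\sum_{A\in\mathcal A}p_Af_A(x),\tag{P}$$
$$f_A(x)=\min\big\{w^A\cdot r+q^A\cdot s:\ B^As\ge h^A,\ \ D^As+T^Ar\ge j^A-T^Ax,\ \ r,s\ge0\big\}.$$
The set $\mathcal P\subseteq\mathbb R^m_{\ge0}$ is a polytope containing $\mathbf 0$. The prices satisfy $w^{\mathrm I}\ge0$ and $w^A\le\lambda w^{\mathrm I}$, where $\lambda\ge1$. As in those papers, we assume:

- (a) $T^A\ge0$ for every $A$;
- (b) for each $x\in\mathcal P$, the programs defining the $f_A(x)$ and their duals are feasible, and $\mathrm E[f_A(x)]\ge0$.

We take $\mathcal A$ to be finite until the end of this section. One parameter will measure how much positive and negative recourse costs can cancel.

**Definition 3.1** *Let $1\le\beta\le\lambda$. An instance is $\beta$-bounded if either $\beta=\lambda$, or $\mathrm E|f_A(x)|\le\beta h(x)$ for all $x\in\mathcal P$.*

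Every instance is $\lambda$-bounded, and an instance with nonnegative recourse costs is $1$-bounded. For $\gamma\in(0,1]$ and $\delta\in(0,\frac12]$, define
$$N_\beta=\frac{\lambda m}{\gamma}+\frac{\lambda^2}{\gamma^2}\ln\Big(1+\frac{\beta\sqrt m}{\lambda}\Big)+\frac{\lambda\beta}{\gamma^2}\ln\frac1\delta,\qquad N_{\rm box}=\frac{\lambda m}{\gamma}+\frac{\lambda}{\gamma^2}\ln\frac m\delta .$$

The letter $C$ denotes a sufficiently large absolute constant, which may change between occurrences. We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B$ for its unit ball. The standard probabilistic tools that we use can be found in [4, 20]. One is Bernstein's inequality: if $|X|\le b$, then with probability at least $1-2e^{-t}$,
$$|\hat{\mathrm E}X-\mathrm EX|\le\sqrt{2t\,\mathrm E[X^2]/N}+bt/N.\tag{1}$$

We begin by normalizing the problem. By (a), a second-stage solution $(r,s)$ for $y$ gives a solution $(r+(y-x)^+,s)$ for $x$. Dual feasibility does not depend on $x$. Hence $f_A$ is a finite convex function on all of $\mathbb R^m$, and
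$$f_A(x)\le f_A(y)+\lambda w^{\mathrm I}\cdot(y-x)^+.\tag{2}$$
If $w^{\mathrm I}_j=0$, then by (2) no cost depends on $x_j$, so we project that coordinate out. Next fix $\tau>0$ with $\tau\ge OPT$. Take $w^{\mathrm I}_jx_j/\tau$ as the new variables, and divide all costs by $\tau$. These changes preserve $\beta$-boundedness and map boxes to boxes. So until Theorem 3.10 we assume
$$w^{\mathrm I}=\mathbf 1,\qquad OPT\le1 .$$
By (2), every subgradient of $f_A$ now lies in $[-\lambda,0]^m$.

Let $x^*$ be an optimal solution. By the optimality condition and the sum rule for subdifferentials, there are subgradients $-g_A$ of $f_A$ at $x^*$ such that, with $\bar g=\mathrm E[g_A]$,
$$\ell(x):=(\mathbf 1-\bar g)\cdot(x-x^*)\ge0\qquad\text{for all }x\in\mathcal P.$$
Define
$$\Delta_A(x)=f_A(x)-f_A(x^*)+g_A\cdot(x-x^*),\qquad\Delta(x)=\mathrm E[\Delta_A(x)].$$
Each $\Delta_A$ is nonnegative, vanishes at $x^*$, and is $\lambda$-Lipschitz in the $\ell_1$ norm. Define $\hat g$, $\hat\ell$ and $\hat\Delta$ by using $\hat{\mathrm E}$ in place of $\mathrm E$. Then
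$$h(x)-OPT=\ell(x)+\Delta(x),\qquad\hat h(x)-\hat h(x^*)=\hat\ell(x)+\hat\Delta(x).\tag{3}$$
All our estimates take place on the compact convex set
$$\mathcal K=\{x\in\mathcal P:h(x)\le OPT+\gamma\}.$$

**Claim 3.2** *Every $x\in\mathcal K$ satisfies $\|x-x^*\|_1\le3$ and $\ell(x),\Delta(x)\in[0,\gamma]$. In a $\beta$-bounded instance it also satisfies $\mathrm E|g_A\cdot(x-x^*)|\le4\beta$.*

**Proof :** By (b), $\|x\|_1\le h(x)\le2$ and $\|x^*\|_1\le1$. The bounds on $\ell$ and $\Delta$ follow from (3), since both are nonnegative. If $\beta=\lambda$, the last assertion holds because $|g_A\cdot(x-x^*)|\le3\lambda$. Otherwise,
$$\mathrm E|g_A\cdot(x-x^*)|\le\Delta(x)+\mathrm E|f_A(x)|+\mathrm E|f_A(x^*)|\le1+3\beta.\qquad\blacksquare$$

We say that the sample has property (A) if
$$|\hat\Delta(x)-\Delta(x)|\le\gamma/4\quad\text{and}\quad|\hat\ell(x)-\ell(x)|\le\gamma/4\qquad\text{for all }x\in\mathcal K.\tag{A}$$

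**Lemma 3.3** *Under property* (A), *every $x\in\mathcal P$ with $\hat h(x)\le\min_{\mathcal P}\hat h+\gamma/2$ lies in $\mathcal K$.*

**Proof :** If $x\in\mathcal P\setminus\mathcal K$, then some point $y=x^*+t(x-x^*)$ with $0<t<1$ has $h(y)=OPT+\gamma$. By (3) and (A), $\hat h(y)-\hat h(x^*)\ge\gamma/2$. Convexity gives $\hat h(x)-\hat h(x^*)\ge\gamma/(2t)>\gamma/2$. ∎

We first prove the half of (A) that concerns $\Delta$. The proof uses a sequence of nets inside $\mathcal K$, so that every increment has a small first moment.

**Lemma 3.4** *If $N\ge C\lambda(m+\ln(1/\delta))/\gamma$, then with probability at least $1-\delta/2$ we have $|\hat\Delta-\Delta|\le\gamma/4$ on $\mathcal K$.*

**Proof :** Let $\mathcal K_0=\{x^*\}$. For $j\ge1$, let $\mathcal K_j$ be a maximal $3\cdot2^{-j}$-separated subset of $\mathcal K$ in the $\ell_1$ norm. Comparing volumes gives $|\mathcal K_j|\le(1+2^{j+1})^m$. Call $(y,y')\in\mathcal K_j\times\mathcal K_{j-1}$ a *link of level $j$* if $\|y-y'\|_1\le9\cdot2^{-j}$. There are at most $e^{5jm}$ such links.

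For a link of level $j$, the variable $X=\Delta_A(y)-\Delta_A(y')$ satisfies $|X|\le b_j:=9\lambda2^{-j}$. Also $\mathrm E|X|\le\Delta(y)+\Delta(y')\le2\gamma$, so $\mathrm E[X^2]\le2\gamma b_j$. Apply (1) with $t=5jM$, where $M=m+\ln(2/\delta)$. The probability that (1) fails for some link of some level is at most $\sum_{j\ge1}2(\delta/2)^{5j}\le\delta/2$.

For $x\in\mathcal K$, the nearest points to $x$ in $\mathcal K_0,\mathcal K_1,\dots$ form a chain of links that starts at $x^*$ and converges to $x$. If (1) holds for all links, then
$$|\hat\Delta(x)-\Delta(x)|\le\sum_{j\ge1}\Big(\sqrt{\frac{20\gamma b_jjM}{N}}+\frac{5b_jjM}{N}\Big)=O\Big(\sqrt{\frac{\gamma\lambda M}{N}}+\frac{\lambda M}{N}\Big).$$
This is at most $\gamma/4$ for the stated $N$. ∎

The linear part needs a geometric estimate. The *Gaussian width* of a bounded set $S$ is $W(S)=\mathrm E\sup_{v\in S}\xi\cdot v$, where $\xi$ is a standard Gaussian vector. Fix a nonzero matrix $Z\in[-1,1]^{N\times m}$, and let
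$$\mathcal C=\{Zu:\|u\|_1\le1\}$$
be the convex hull of its $2m$ signed columns. Sums over $i$ in the next three statements run over the nonzero rows of $Z$.

For an integer $1\le k\le m$, put $H_k=k\ln(em/k)$, which increases with $k$. We call a partition *$k$-small* if it has $\exp(O(H_k))$ parts. The common refinement of two $k$-small partitions is $k$-small. The next two claims supply such partitions. The first is Maurey's argument.

**Claim 3.5** *For any weights $c_i\ge0$, there is a $k$-small partition of $\mathcal C$ in which the difference $v$ of any two points in one part satisfies $\sum_ic_iv_i^4\le Ck^{-2}\sum_ic_i$.*

**Proof :** A point $z\in\mathcal C$ is the mean of a random signed column. Let $z'$ be the average of $k$ independent copies of that column. Each centered entry of the column has variance at most $1$ and absolute value at most $2$. Hence
$$\mathrm E(z_i'-z_i)^4\le(4k+3k^2)/k^4\le7/k^2 .$$
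So some average $z'$ of $k$ signed columns has $\sum_ic_i(z_i'-z_i)^4\le7k^{-2}\sum_ic_i$. Assign $z$ to such an average. There are at most $\binom{2m+k-1}{k}\le(3em/k)^k$ averages. The triangle inequality for the weighted $\ell_4$ norm completes the proof. ∎

Let $r\le m$ be the rank of $Z$. Lewis's theorem [13] provides weights $c_i>0$ and unit vectors $\theta_i\in\mathbb R^r$ with the following two properties. First, $\sum_ic_i\theta_i\theta_i^{\mathrm T}=I_r$. Second, the range of $Z$ consists of the vectors $v$ with $v_i=c_i\,\theta_i\cdot y$ for some $y\in\mathbb R^r$. It follows that $\sum_ic_i=r$ and $\sum_iv_i^2/c_i=\|y\|^2$.

**Claim 3.6** *For these weights and any $t>0$, there is a $k$-small partition of $\{z\in\operatorname{range}Z:\|z\|_1\le t\}$ in which the difference $v$ of any two points in one part satisfies $\sum_iv_i^2/c_i\le4t^2/k$.*

**Proof :** By scaling we may take $t=1$. Let $L=\{y:\sum_ic_i|\theta_i\cdot y|\le1\}$, and let $n(s)$ be the least number of Euclidean balls of radius $s$, centered in $L$, that cover $L$. It suffices to show that $\ln n(k^{-1/2})=O(H_k)$. For $y\in L$ we have $\|y\|^2=\sum_ic_i(\theta_i\cdot y)^2\le\|y\|$. Thus $n(s)=1$ for $s\ge1$.

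Now let $m^{-1/2}\le s<1$. For $y\in L\cap s\mathbb B$ and $a\ge0$, the Cauchy–Schwarz inequality gives
$$\xi\cdot y=\sum_ic_i(\theta_i\cdot y)(\theta_i\cdot\xi)\le a+s\Big(\sum_ic_i\big((|\theta_i\cdot\xi|-a)^+\big)^2\Big)^{1/2}.$$
A standard normal variable $G$ satisfies $\mathrm E[((|G|-a)^+)^2]\le e^{-a^2/2}$. Choosing $a=\sqrt{2\ln(ms^2)}$ yields
$$W(L\cap s\mathbb B)\le1+\sqrt{2\ln(ms^2)}.$$

Since $L$ is convex and symmetric, $L\cap(y+2s\mathbb B)\subseteq y+2(L\cap s\mathbb B)$ for every $y\in L$. Sudakov's inequality says that an $s$-separated subset of a set $S$ has at most $\exp(CW(S)^2/s^2)$ points. Therefore
$$\ln n(s)\le\ln n(2s)+Cs^{-2}\ln(ems^2).$$
Iterating, $\ln n(k^{-1/2})\le C\sum_{j\ge0}4^{-j}k\ln(4^jem/k)=O(H_k)$. ∎

**Lemma 3.7** *For $\eta>0$, the set $\mathcal V=\{z\in\mathcal C:\|z\|_1\le\eta N\}$ satisfies*
$$W(\mathcal V)\le C\sqrt{N\ln(1+\eta\sqrt m)}.$$

**Proof :** We may assume $\eta\le1$, because $\mathcal V=\mathcal C$ for all $\eta\ge1$. Put $t=\eta N$. Every $z\in\mathcal V$ has $\|z\|^2\le\|z\|_1\|z\|_\infty\le t$.

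We use the usual chaining bound in the following form. Let $k_0\le m$ be a power of two. Suppose that for $k=1,2,4,\dots,k_0$ the set $\mathcal V$ has a $k$-small partition into parts of Euclidean diameter at most $\rho_k$, where $\rho_1\ge\sqrt t$ and $\rho_{k/2}\le2\rho_k$. Then
$$W(\mathcal V)\le C\sum_{k=1,2,4,\dots,k_0}\rho_k\sqrt{H_k}\;+\;W(2\mathcal V\cap\rho_{k_0}\mathbb B).\tag{4}$$
To see this, choose a representative in each part, and write $z$ as a telescoping sum of its successive representatives plus a remainder. At level $k$ there are $\exp(O(H_k))$ possible increments, each of length at most $3\rho_k$, so they have width $O(\rho_k\sqrt{H_k})$. The remainder lies in $\mathcal V-\mathcal V=2\mathcal V$ and has length at most $\rho_{k_0}$.

*Case 1: $\eta\sqrt m\le1$.* Take the common refinement on $\mathcal V$ of the partitions in Claims 3.5 and 3.6, using the Lewis weights in both. Let $v$ be the difference of two points in one part. Hölder's inequality gives
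$$\sum_iv_i^2\le\Big(\sum_i|v_i|\Big)^{1/2}\Big(\sum_i\frac{v_i^2}{c_i}\Big)^{1/4}\Big(\sum_ic_iv_i^4\Big)^{1/4}\le(2t)^{1/2}\Big(\frac{4t^2}{k}\Big)^{1/4}\Big(\frac{Cm}{k^2}\Big)^{1/4}.$$
So we may take $\rho_k=C\sqrt t\,m^{1/8}k^{-3/8}$. Let $k_0$ be the largest power of two not exceeding $m$. The sum in (4) is at most
$$C\sqrt t\,m^{1/4}\sum_k(k/m)^{1/8}\sqrt{\ln(em/k)}=O(\sqrt t\,m^{1/4}),$$
since $k$ runs over powers of two. The last term of (4) is at most $\rho_{k_0}\sqrt m=O(\sqrt t\,m^{1/4})$, because $\mathcal V$ lies in a subspace of dimension at most $m$. Thus $W(\mathcal V)^2=O(N\eta\sqrt m)$. This suffices, as $\eta\sqrt m\le2\ln(1+\eta\sqrt m)$ in this case.

*Case 2: $\eta\sqrt m>1$.* Use only Claim 3.5, with unit weights. A difference $v$ within a part satisfies
$$\sum_iv_i^2\le\Big(\sum_i|v_i|\Big)^{2/3}\Big(\sum_iv_i^4\Big)^{1/3}\le CN(\eta/k)^{2/3}.$$
So we may take $\rho_k=C\sqrt N(\eta/k)^{1/3}$. Let $k_0$ be the largest power of two not exceeding $\eta^{-2}$, and note that $k_0<m$. The sum in (4) is at most
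$$C\sqrt N\sum_k(k/k_0)^{1/6}\sqrt{\ln(em/k)}=O\big(\sqrt{N\ln(em\eta^2)}\big).$$
For the last term we use [1, Proposition 1]: if $S$ is the convex hull of $M\ge2$ points of $\mathbb B$, then
$$W(S\cap s\mathbb B)\le4\sqrt{\max\{1,\ln(4eMs^2)\}}.$$
Apply this to $S=\mathcal C/\sqrt N$, with $M=2m$ and $s=\rho_{k_0}/(2\sqrt N)=O(\eta)$. It shows that the last term of (4) is also $O(\sqrt{N\ln(em\eta^2)})$. Finally, $\ln(em\eta^2)=O(\ln(1+\eta\sqrt m))$ in this case. ∎

We can now prove the second half of (A), first for general polytopes and then for boxes.

**Lemma 3.8** *If the instance is $\beta$-bounded and $N\ge CN_\beta$, then with probability at least $1-\delta/2$ we have $|\hat\ell-\ell|\le\gamma/4$ on $\mathcal K$.*

**Proof :** Let $a=g_A/\lambda$, a random vector in $[0,1]^m$, and let $a_1,\dots,a_N$ be its sampled values. Put $\eta=\beta/\lambda$ and
$$U=\{u:\|u\|_1\le1,\ \mathrm E|a\cdot u|\le\eta\},\qquad Y=\sup_{u\in U}\,(\hat{\mathrm E}a-\mathrm Ea)\cdot u .$$
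The set $U$ is symmetric, and by Claim 3.2 it contains $(x-x^*)/4$ for each $x\in\mathcal K$. Hence $|\hat\ell-\ell|\le4\lambda Y$ on $\mathcal K$. It suffices to show that $Y\le10\varepsilon$, where $\varepsilon=\gamma/(160\lambda)\le\eta$.

Let $\sigma_1,\dots,\sigma_N$ be independent uniform signs, and define
$$\mathcal R=\mathrm E\sup_{u\in U}\frac1N\sum_{i=1}^N\sigma_i\,a_i\cdot u,\qquad\hat\eta=\sup_{u\in U}\hat{\mathrm E}|a\cdot u|.$$
Symmetrization gives $\mathrm EY\le2\mathcal R$. Symmetrization and the contraction inequality give $\mathrm E\hat\eta\le\eta+2\mathcal R$.

Condition on the sample, and apply Lemma 3.7 with parameter $\hat\eta$ to the matrix with rows $a_i$. Recall that an expected supremum with random signs is at most $\sqrt{\pi/2}$ times the Gaussian width. Writing $\varphi(s)=\ln(1+s\sqrt m)$, we obtain $\mathcal R\le C\,\mathrm E\sqrt{\varphi(\hat\eta)/N}$. The function $\varphi$ is increasing and concave, with $\varphi(0)=0$. By Jensen's inequality,
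$$\mathcal R^2\le\frac{C\varphi(\eta+2\mathcal R)}{N}\le\frac{C\varphi(\eta)}{N}\Big(1+\frac{2\mathcal R}{\eta}\Big).$$
The second term of $N_\beta$ ensures that $C\varphi(\eta)/N\le\varepsilon^2/3$. Since $\varepsilon\le\eta$, we get $3\mathcal R^2\le\varepsilon^2+2\varepsilon\mathcal R$, and so $\mathcal R\le\varepsilon$.

For $u\in U$ we have $|a\cdot u|\le1$ and $\mathrm E(a\cdot u)^2\le\eta$. Talagrand's inequality, in the form of Bousquet [5], therefore shows that with probability at least $1-\delta/2$,
$$Y\le2\,\mathrm EY+C\sqrt{\frac{\eta\ln(2/\delta)}{N}}+\frac{C\ln(2/\delta)}{N}.$$
The first summand is at most $4\varepsilon$. The third term of $N_\beta$ is of order $\eta\varepsilon^{-2}\ln(1/\delta)$, so it makes each of the other two summands at most $\varepsilon$. ∎

**Lemma 3.9** *If $\mathcal P$ is a box, that is, a product of intervals, and $N\ge C\lambda\gamma^{-2}\ln(m/\delta)$, then with probability at least $1-\delta/2$ we have $|\hat\ell-\ell|\le\gamma/4$ on $\mathcal K$.*

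**Proof :** Coordinate $j$ of $g_A$ lies in $[0,\lambda]$, so its second moment is at most $\lambda\bar g_j$. Apply (1) with $t=\ln(4m/\delta)$. With probability at least $1-\delta/2$, every $j$ satisfies
$$|\hat g_j-\bar g_j|\le\frac\gamma{16}\max(1,\bar g_j)\le\frac\gamma{16}\big(1+|1-\bar g_j|\big).$$
In a box we can change one coordinate of $x^*$ at a time. Hence each term $(1-\bar g_j)(x_j-x_j^*)$ of $\ell(x)$ is nonnegative. For $x\in\mathcal K$, Claim 3.2 now gives
$$|\hat\ell(x)-\ell(x)|\le\frac\gamma{16}\big(\|x-x^*\|_1+\ell(x)\big)\le\frac\gamma4.\qquad\blacksquare$$

**Theorem 3.10** *Let $\gamma\in(0,1]$ and $\delta\in(0,\frac12]$. Suppose that an instance of* (P) *is $\beta$-bounded and $N\ge CN_\beta$, or that $\mathcal P$ is a box and $N\ge CN_{\rm box}$. Then with probability at least $1-\delta$, every $\hat x\in\mathcal P$ with*
$$\hat h(\hat x)\le\min_{\mathcal P}\hat h+\tfrac\gamma2\,OPT$$
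*satisfies $h(\hat x)\le(1+\gamma)OPT$.*

**Proof :** By Lemma 3.4 and either Lemma 3.8 or Lemma 3.9, property (A) holds with probability at least $1-\delta$. In the original units, Lemma 3.3 then says that $\hat h(\hat x)\le\min\hat h+\gamma\tau/2$ implies $h(\hat x)\le OPT+\gamma\tau$. If $OPT>0$, take $\tau=OPT$.

If $OPT=0$, consider the event that all minimizers of $\hat h$ have $h\le\gamma\tau$. It has probability at least $1-\delta$ for every $\tau>0$, since $N$ does not depend on $\tau$. These events decrease as $\tau\downarrow0$, so their intersection also has probability at least $1-\delta$. ∎

The choices $\beta=\lambda$ and $\beta=1$ give the first two rows of the table in Section 2.

**Extension to continuous distributions.** We used the finiteness of $\mathcal A$ only to choose the subgradients $g_A$. For a general distribution under which each $f_A(x)$ is measurable and integrable, every subgradient of $\mathrm E[f_A]$ is the mean of a measurable selection of subgradients of $f_A$ (see [2]). The suprema above may be taken over countable dense sets. So Theorem 3.10 holds for these distributions as well.

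## 4 Lower bounds

Throughout this section $\lambda\ge2$, $1\le\beta\le\lambda$, $\gamma\le1/180$ and $\delta\le1/10$, and $m$ exceeds a suitable absolute constant. An algorithm is given all the data of (P) except the probabilities, together with $N$ samples. It *succeeds* on an instance if it returns a $(1+\gamma)$-optimal point with probability at least $1-\delta$.

When $w^{\mathrm I}=\mathbf 1$, any function $b+(M-g\cdot x)^+$ with $g\in[0,\lambda]^m$ is a valid recourse function, because it equals
$$\min\{\lambda\mathbf 1\cdot r+s_1+bs_2:\ s_2=1,\ \ s_1+g\cdot r\ge M-g\cdot x,\ \ r,s\ge0\}.$$
Taking $M$ large, we can realize on $\mathcal P$ any affine function with gradient in $[-\lambda,0]^m$.

We use the inequalities of Pinsker, Fano and Bretagnolle–Huber (see [19]). The last of these implies that if two distributions can be distinguished with both error probabilities at most $\delta$, then their Kullback–Leibler (KL) divergence is at least $\ln(1/(4\delta))$. We also use $\ln\frac{1+\varepsilon}{1-\varepsilon}\le3\varepsilon$ for $0\le\varepsilon\le\frac12$.

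The first construction needs a large cube inside the convex hull of few sign vectors. Such inclusions are known for random polytopes [11, 14]. We include a short proof of the version that we need.

**Claim 4.1** *There is an absolute constant $C_0\ge2$ with the following property. For integers $k,b\ge1$ and $m\ge kC_0^b$, there is a matrix $Z\in\{\pm1\}^{kb\times m}$ whose columns have a convex hull containing $[-\alpha,\alpha]^{kb}$, where $\alpha=1/(2\sqrt k)$.*

**Proof :** Let $z$ be a uniform sign vector, and split a vector $u\in\mathbb R^{kb}$ into $b$ blocks of length $k$. For each block $J$, the Paley–Zygmund inequality and symmetry give
$$z_J\cdot u_J\ge\|u_J\|/2\ge\alpha\|u_J\|_1$$
with probability at least $3/32$. Hence the halfspace $\{z:z\cdot u\ge\alpha\|u\|_1\}$ has probability at least $\mu=(3/32)^b$.

Halfspaces in $\mathbb R^{kb}$ have VC dimension $kb+1$. By the $\epsilon$-net theorem [3], some set of $O(kb\,\mu^{-1}\ln(1/\mu))\le kC_0^b$ sign vectors meets every halfspace of probability at least $\mu$. The convex hull of this set has support function at least $\alpha\|u\|_1$, so it contains the cube. Repeat columns to obtain exactly $m$ of them. ∎

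**Lemma 4.2** *An algorithm that succeeds on all $\beta$-bounded instances needs*
$$N=\Omega\Big(\frac{\lambda^2}{\gamma^2}\ln\Big(1+\frac{\beta\sqrt m}\lambda\Big)+\frac{\lambda\beta}{\gamma^2}\ln\frac1\delta\Big).$$
*For $\beta=1$, this holds already for instances with every $f_A\ge0$ on $\mathcal P$.*

**Proof :** Take $k,b,Z,\alpha$ as in Claim 4.1, with $k\le(\lambda/\beta)^2$. Put
$$d=kb,\qquad p=\beta\sqrt k/\lambda\le1,\qquad\varepsilon=90\gamma/\beta\le\tfrac12 .$$
Let $w^{\mathrm I}=\mathbf 1$ and
$$\mathcal P=\{x\ge0:\ \mathbf 1\cdot x\le1,\ \|Zx\|_\infty\le\alpha\}.$$
Write $y=Zx/\alpha\in[-1,1]^d$.

The distribution depends on a hidden vector $\theta\in\{\pm1\}^d$. Scenario $0$ has probability $1-p$ and cost $f_0(x)=1-\mathbf 1\cdot x$. For $i\le d$ and $\sigma=\pm1$, scenario $(i,\sigma)$ has probability $\frac p{2d}(1+\sigma\varepsilon\theta_i)$ and cost
$$f_{i,\sigma}(x)=\Big(1+\frac\lambda4\Big)(1-\mathbf 1\cdot x)+\frac{\lambda\alpha}4\Big(\frac1\beta-\sigma y_i\Big).$$
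All gradient entries lie in $[-1-\lambda/2,-1]\subseteq[-\lambda,0]$. Since $p\lambda\alpha/4=\beta/8$,
$$h(x)=\frac98+\frac{p\lambda}4(1-\mathbf 1\cdot x)-\frac{\beta\varepsilon}{8d}\,\theta\cdot y.$$
In particular $h(x)\ge1\ge\mathbf 1\cdot x$, so (b) holds. The negative part of $f_{i,\sigma}$ is at most $\frac{\lambda\alpha}4(1-1/\beta)$, which is zero when $\beta=1$. Therefore
$$\mathrm E|f_A(x)|\le h(x)+(\beta-1)/4\le\beta h(x),$$
and the instance is $\beta$-bounded.

By Claim 4.1, some $x\in\mathcal P$ has $\mathbf 1\cdot x=1$ and $y=\theta$. So $OPT=(9-\beta\varepsilon)/8$, and every $x\in\mathcal P$ satisfies
$$h(x)-OPT\ge\frac{\beta\varepsilon}{8d}\sum_i(1-\theta_iy_i).$$
If $x$ is $(1+\gamma)$-optimal, the sign vector of $y$ therefore differs from $\theta$ in at most $9\gamma d/(\beta\varepsilon)=d/10$ places. A successful algorithm thus makes at most $d/5$ sign errors in expectation.

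Flipping one coordinate of $\theta$ changes the law of the sample by KL divergence at most $3Np\varepsilon^2/d$. For uniformly random $\theta$, Pinsker's inequality shows that each sign is guessed wrongly with probability at least $\frac12\big(1-\sqrt{3Np\varepsilon^2/(2d)}\big)$. Hence
$$N=\Omega\Big(\frac d{p\varepsilon^2}\Big)=\Omega\Big(\frac{\lambda\beta\sqrt k\,b}{\gamma^2}\Big).$$

Choose $k=\lfloor\min\{m/C_0,(\lambda/\beta)^2\}\rfloor$ and $b=\lfloor\log_{C_0}(m/k)\rfloor$. If $m/C_0\le(\lambda/\beta)^2$, the numerator is $\Omega(\lambda\beta\sqrt m)$. Otherwise it is $\Omega(\lambda^2\ln(m\beta^2/\lambda^2))$, with $m\beta^2/\lambda^2>2$. In both cases it is $\Omega(\lambda^2\ln(1+\beta\sqrt m/\lambda))$.

For the second term, take $k=b=1$. A successful algorithm then determines $\theta\in\{\pm1\}$ with error probability at most $\delta$. So $3Np\varepsilon^2\ge\ln(1/(4\delta))$, which gives $N=\Omega(\lambda\beta\gamma^{-2}\ln(1/\delta))$. ∎

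**Lemma 4.3** *An algorithm that succeeds on all instances with $\mathcal P=[0,1]^m$ and nonnegative recourse costs needs $N=\Omega(\lambda\gamma^{-2}\ln(m/\delta))$.*

**Proof :** Let $w^{\mathrm I}=\mathbf 1$ and $\varepsilon=3\gamma$, and hide an index $j^*$. With probability $1-2/\lambda$ the recourse cost is zero. Otherwise it is $\lambda(1-a\cdot x)^+$, where $a\in\{0,1\}^m$ has independent coordinates. Coordinate $j^*$ has mean $(1+\varepsilon)/2$, and the others have mean $(1-\varepsilon)/2$. Then
$$h(x)\ge2-\varepsilon\Big(x_{j^*}-\sum_{j\ne j^*}x_j\Big),\qquad h(e_{j^*})=2-\varepsilon.$$
A $(1+\gamma)$-optimal point has $h(x)<2$, so its unique largest coordinate is $j^*$. The sample laws for two different hidden indices have KL divergence at most $12N\varepsilon^2/\lambda$. By the Fano and Bretagnolle–Huber inequalities, this quantity must be $\Omega(\ln m)$ and $\Omega(\ln(1/\delta))$, respectively. ∎

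It remains to prove the term $\lambda m/\gamma$. The use of error-correcting codes for such bounds is due to Feldman [10]. The idea of making the unique minimizer encode the sample is due to Burla and Livni [7]. We adapt both ideas to the covering structure of (P).

Call $Q\subseteq[0,1]^n$ an *$(n,d,\rho)$-code polytope* if for each $S\subseteq[d]$ there is a point $c(S)\in Q\cap\{0,1\}^n$ such that:

1. $c(S)$ is the only point of $Q$ whose first $d$ coordinates are the indicator of $S$;
2. $\|y-c(S)\|_1\ge\rho n\,\|y-c(S)\|_\infty$ for all $y\in Q$.

An example is the convex hull of a systematic binary linear code of length $n$, dimension $d$ and distance at least $\rho n$. The first property holds because the indicator of $S$ is a vertex of $[0,1]^d$. For the second, suppose that $y$ puts total weight $s$ on codewords other than $c(S)$. Then $\|y-c(S)\|_1\ge s\rho n$, while $\|y-c(S)\|_\infty\le s$. By the Gilbert–Varshamov bound, for all large $n$ we can take $\rho=1/4$ and $d\ge n/6$.

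**Lemma 4.4** *Let $Q$ be an $(n,d,\rho)$-code polytope, and suppose $\gamma\le\rho\lambda/64$. There is an instance with $\mathcal P=[0,1]^{2n}$, nonnegative recourse costs and $d+1$ scenarios that has the following property. If $1\le N\le\rho d\lambda/(64\gamma)$, then with probability at least $1/2$ the minimizer of $\hat h$ is unique and is not $(1+\gamma)$-optimal.*

**Proof :** Put $\varepsilon=\gamma/d$ and $q=8\gamma/(\rho\lambda)\le1/8$. The first $d$ entries of $w^{\mathrm I}$ are $1+\varepsilon$, and the rest are $1$. Let $Q_0=Q$, and let $Q_i=\{y\in Q:y_i=1\}$ for $i\in[d]$. Scenario $0$ has probability $1-q$, and each scenario $i\in[d]$ has probability $q/d$. The recourse costs are
$$f_i(x)=\min\{\lambda w^{\mathrm I}\cdot r:\ r\ge0,\ \ y\in Q_i,\ \ x+r\ge(y,\mathbf 1-y)\}.$$
This is an instance of (P) in which $T^A$ is the identity.

Let $x^S=(c(S),\mathbf 1-c(S))$. Its first-stage cost is $n+\varepsilon|S|$, and $f_i(x^S)=0$ for $i\in S\cup\{0\}$. For every other $i$, property 2 gives
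$$f_i(x^S)\ge\lambda\min_{y\in Q_i}\|y-c(S)\|_1\ge\lambda\rho n.$$
Thus $OPT\le h(x^{[d]})\le(1+\gamma)n$. On the other hand, if $|S|\le d/2$, then
$$h(x^S)\ge n+q\lambda\rho n/2=(1+4\gamma)n>(1+\gamma)OPT.$$

The number of nonzero scenarios in the sample has mean $qN\le\min(d,N)/8$. By Markov's inequality, with probability at least $1/2$ it is less than $\min(d,N)/2$. Assume this, and let $I\subseteq[d]$ be the set of nonzero scenarios that occur. Since $|I|\le d/2$, it suffices to show that every minimizer $x$ of $\hat h$ equals $x^I$.

Let $y\in Q$ attain $f_0(x)$, with $r=((y,\mathbf 1-y)-x)^+$. Then $x+r\in\mathcal P$ and $f_0(x+r)=0$. More than half of the samples are scenario $0$, we have $\lambda\ge2$, and every $f_i$ is nonincreasing. So $r\ne0$ would give $\hat h(x+r)<\hat h(x)$. Hence $x\ge(y,\mathbf 1-y)$, and in particular $\mathbf 1\cdot x\ge n$.

Also $f_i(x)\ge\lambda(1-x_i)$ for $i\in[d]$, and $\lambda/N>\varepsilon$. Therefore
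$$\hat h(x)\ge\mathbf 1\cdot x+\varepsilon\sum_{i\le d}x_i+\frac\lambda N\sum_{i\in I}(1-x_i)\ge n+\varepsilon|I|=\hat h(x^I).$$
Equality must hold throughout. This forces $x=(y,\mathbf 1-y)$, and forces the first $d$ coordinates of $y$ to be the indicator of $I$. By property 1, $x=x^I$. ∎

**Theorem 4.5** *There is an absolute constant $c>0$ such that the following holds for the parameter ranges of this section and for every tie-breaking rule.*

- *If $N\le cN_\beta$, there is a $\beta$-bounded instance on which SAA fails to return a $(1+\gamma)$-optimal point with probability greater than $\delta$. For $\beta=1$, its recourse costs are nonnegative on $\mathcal P$.*
- *If $N\le cN_{\rm box}$, the same failure occurs on an instance with $\mathcal P=[0,1]^m$ and nonnegative recourse costs.*

**Proof :** Apply Lemma 4.4 with $n=\lfloor m/2\rfloor$, $\rho=1/4$ and $d\ge n/6$, adding an unused variable if $m$ is odd. The resulting instance belongs to all the classes in the statement, and SAA fails on it whenever $N$ is at most a small constant times $\lambda m/\gamma$. Lemmas 4.2 and 4.3 give the remaining terms of $N_\beta$ and $N_{\rm box}$. Each of these two quantities is at most three times its largest term. ∎

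**Instances of polynomial size.** If $Q$ is described by its vertices, the second-stage programs in Lemma 4.4 have size exponential in $m$. This can be avoided at the price of a factor $m^{o(1)}$.

For large $t$, let $Q'$ be the convex hull of a systematic linear code of length $n_1=\lceil t\log_2t\rceil$, dimension $d_1\ge n_1/6$ and distance at least $n_1/4$. Let $Q$ be the set of $t$-dimensional arrays of side $n_1$ in which every axis-parallel line lies in $Q'$. Take the points $c(S)$ from the $t$-fold tensor code, with the entries indexed by $[d_1]^t$ listed first. Applying properties 1 and 2 along one axis at a time shows that $Q$ is an $(n_1^t,d_1^t,4^{-t})$-code polytope.

With $n=n_1^t$, the polytope $Q'$ has at most $2^{n_1}\le2n$ vertices. So $Q$ has a linear description, with auxiliary variables, of size polynomial in $n$. Moreover $\rho d\ge n/24^t=n^{1-o(1)}$. Thus for $m=2n$ and $\gamma\le4^{-t}\lambda/64$, SAA needs $\lambda m^{1-o(1)}/\gamma$ samples even on instances with polynomially many scenarios, variables and constraints.
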